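\documentclass{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lrn}{\mathcal{L}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Universal Portfolios with Transaction Costs\\ Are as Hard as Sparse Parities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider online portfolio selection over $n$ assets and $T$ days when every trade pays a proportional commission $c\in(0,1/10]$. Blum and Kalai showed that regret $O(n\log T)$ against the best constant rebalanced portfolio is attainable in exponential time, and it has remained open whether polynomial time suffices, as it does without commissions. Our main result is a negative answer. For fixed $c$, a polynomial-time algorithm with regret $\poly(n)\,T^{1-\Omega(1)}$ exists if and only if sparse parities can be efficiently learned in the agnostic online model. In particular, none exists under the subexponential hardness of either LPN or LWE. Under the usual conjecture on noisy sparse parities we also determine the running time: coming within $\eps$ of the best daily growth rate takes time $n^{\Theta(\log(1/\eps)/\log(1/c))}$, up to polynomial factors.
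\end{abstract}

\section{Introduction}

The subject of this paper is the computational complexity of universal investment with transaction costs. An investor holds a portfolio $b_t$ of $n$ assets on day $t$, observes the vector $x_t$ of price relatives, and trades to a new portfolio $b_{t+1}$. If a dollar of sales pays for $1-c$ dollars of purchases, her wealth evolves as
\begin{equation}\label{eq:wealth}
W_t=W_{t-1}\cdot\min_{y\in[1-c,1]^n}\frac{\ip{y}{b_t\odot x_t}}{\ip{y}{b_{t+1}}},
\end{equation}
where $\odot$ is the entrywise product. She would like her log-wealth to be close to that of the best \emph{constant rebalanced portfolio} (CRP), which returns to the same proportions every day and pays the same commission rate.

For $c=0$, Cover \cite{cover} showed how to do this, and Kalai and Vempala \cite{kv} implemented his algorithm in polynomial time. Blum and Kalai \cite{bk} proved that the regret bound $O(n\log T)$ survives for $c>0$. Their algorithm averages over all CRPs and takes time exponential in $n$ in the worst case. The implementation of \cite{kv} does not cover commissions, and neither do the faster algorithms found since. The obstacle is that the log-wealth of a CRP $u$ is no longer concave in $u$: with two assets and $x_t=(\frac1{1-c},1)$, it grows by $-\log(1-cu_1)$. Two difficulties stand between this observation and a lower bound.

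{\bf Challenge 1.} The investor does not have to find a good CRP. She may follow any strategy, and under commissions a CRP is usually wasteful, since it pays to correct deviations that are better left alone \cite{dn}. Hardness of optimizing over CRPs therefore says nothing about regret. A hard market must be one in which rebalancing fully every day wastes nothing.

{\bf Challenge 2.} Lower bounds against unrestricted learners need a benchmark that can predict something an efficient algorithm cannot. A CRP appears to predict nothing. It holds the same portfolio every day, and its final wealth does not even depend on the order of the days.

\paragraph{Our contributions.} We overcome both difficulties and identify the complexity of the problem. Call a portfolio algorithm \emph{efficient} if it runs in time $\poly(n,T)$ and has regret $\poly(n)\,T^{1-\beta}$ for some constant $\beta>0$. This asks for far less than logarithmic regret.
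\begin{enumerate}
\item Every portfolio algorithm with regret $R$ yields an agnostic online learner for parities of $k$ variables with regret $O((33/c)^k\sqrt{(R+1)T})$ (Theorem~\ref{thm:main}). Hence, for any fixed $c\in(0,1/10]$, there is no efficient portfolio algorithm unless both LPN and LWE in dimension $m$ can be solved in time $2^{\tilde O(\sqrt m)}$ (Corollary~\ref{cor:crypto}). This holds even if no price moves by more than a fraction $7c$ in a day.
\item The converse holds as well, so the two problems are equivalent (Theorem~\ref{thm:equiv}). This statement needs no hardness assumption.
\item If noisy parities of $k$ out of $d$ variables require time $d^{\Omega(k)}$, then regret $\eps T$ requires time $n^{\Omega(\log(1/\eps)/\log(1/c))}$, up to polynomial factors (Corollary~\ref{cor:tight}). We give an algorithm that matches the exponent up to a constant (Theorem~\ref{thm:upper}). Under this assumption, efficient algorithms exist when $c\le n^{-\Omega(1)}$ and do not exist when $c=n^{-o(1)}$.
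\end{enumerate}
To our knowledge, no superpolynomial lower bound was known for this regret guarantee. Both directions rest on shadow prices, which turn a market with commissions into a frictionless one.

\section{Related Work}

\paragraph{Universal Portfolios:} Without commissions, a long line of work has reduced the time needed for logarithmic regret \cite{kv,lwz,zak,jog,recent}. These methods rely on the concavity of log-wealth. We use the algorithm of J\'ez\'equel, Ostrovskii and Gaillard \cite{jog} as a black box.

\paragraph{Transaction Costs:} The closest work is that of Blum and Kalai \cite{bk}, whose model and benchmark we adopt. Iyengar \cite{iyengar} studies universal strategies with a no-trade region. Das, Johnson and Banerjee \cite{djb} give efficient algorithms for the penalty $\|b_{t+1}-b_t\|_1$, under which a CRP trades for free and the problem stays convex. Shadow prices are a classical tool of mathematical finance \cite{jk,ck}.

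\paragraph{Hardness of Improper Learning:} Learning sparse parities with noise is a central hard problem, to which learning juntas and DNF under the uniform distribution reduce \cite{fgkp}. The best algorithms improve on exhaustive search only by a constant factor in the exponent \cite{valiant}. Deriving hardness from a high-degree Fourier coefficient of a function of a linear form is an idea from the study of halfspaces \cite{kkms,kk}. Our contribution is a market in which a CRP computes such a function. We amplify the resulting learner with the boosting method of Brukhim, Chen, Hazan and Moran \cite{bchm}.

\paragraph{Relaxations and Fixed Points:} Our algorithms replace a non-convex benchmark by a truncated geometric series whose terms are learned as free parameters. This relaxation is used for linear control by Agarwal et al.\ \cite{abhks}, and related polynomial relaxations appear in \cite{kkms,sss}. We combine the terms as in algorithms for specialists \cite{fssw,bm}. We avoid computing a fixed point by settling for a distribution that satisfies the equilibrium condition on average, as in \cite{fh,evi}, and we handle a one-day delay by alternating between two learners \cite{wo}.

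\section{Problem Setting}

\subsection{Interaction Model}

Throughout, $0<c\le 1/10$, $\theta=1-c$ and $Y=[\theta,1]^n$. Dollar holdings $z\in\reals^n_{\ge0}$ can be traded for holdings $h\in\reals^n_{\ge 0}$ if and only if
\[\sum_i(h_i-z_i)^+\le\theta\sum_i(z_i-h_i)^+ .\]
This is the model of \cite{bk}, where a commission $c'$ on purchases corresponds to $\theta=1/(1+c')$. The left side minus the right side equals $\max_{y\in Y}\ip{y}{h-z}$. So the largest multiple of a portfolio $b$ that can be bought with $z$ is $\min_{y\in Y}\ip yz/\ip yb$, which gives \eqref{eq:wealth}. We call the elements of $Y$ \emph{shadow prices}.

A market is a sequence $x_1,\dots,x_T\in\reals^n_{>0}$, fixed in advance. An algorithm $\A$ knows $n$, $T$ and $c$, and chooses $b_t$ in the probability simplex $\Delta_n$ after seeing $x_1,\dots,x_{t-1}$. It may be randomized. Its wealth $W_T(\A)$ is given by \eqref{eq:wealth} with $W_0=1$. We write $W_T(u)$ for the wealth of the CRP $b_t\equiv u$. Omitting the trade after the last day would change either log-wealth by at most $\log(1/\theta)$.

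Running time counts arithmetic operations and random draws. For rational $c$, the reduction in Theorem~\ref{thm:main} produces only rational numbers of polynomial length, so the lower bounds also apply to Turing machines.

\subsection{Assumptions}

The following assumptions are used only in the two corollaries of Section~\ref{sec:cor}. In both, a test receives independent samples and must answer correctly with probability $2/3$.

The problem of \emph{noisy linear equations} in dimension $m$ and modulus $Q$, where $2\le Q\le 2^m$, is to distinguish uniform pairs $(\mathsf a,\mathsf b)\in\mathbb Z_Q^m\times\mathbb Z_Q$ from pairs with $\mathsf a$ uniform and $\mathsf b=\ip{\mathsf a}{\mathsf w}+\mathsf e$. Here $\mathsf w$ is a fixed secret, and $\mathsf e$ is independent noise with $\E\cos(2\pi \mathsf e/Q)\ge1/2$. The case $Q=2$ includes learning parity with noise (LPN) at noise rate $1/4$. The case $Q=\poly(m)$ includes learning with errors (LWE) at the parameters of Regev's cryptosystem \cite{regev}.

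\begin{assumption}\label{as:crypto}
At least one of these two problems, LPN and LWE, cannot be solved in time $2^{O(\sqrt{m\log Q})}$.
\end{assumption}

For LPN this is the subexponential assumption used, for example, in \cite{yz}. The fastest known algorithm takes time $2^{O(m/\log m)}$ \cite{bkw}. For the second assumption, write $\chi_S(s)=\prod_{j\in S}s_j$.

\begin{assumption}\label{as:sparse}
There is $\kappa>0$ such that, for all large $d$ and all $1\le k\le\log_2d$, the following task requires time $d^{\kappa k}$. Given pairs $(s,\ell)$ with $s$ uniform in $\{\pm1\}^d$, decide whether $\ell$ is an independent uniform sign, or is $\chi_S(s)$ flipped with probability $1/4$ for some fixed $S$ of size $k$.
\end{assumption}

\subsection{Regret Formulation}

The regret of $\A$ on a market is
\[\texttt{Regret}=\max_{u\in\Delta_n}\log W_T(u)-\E\log W_T(\A).\]
An algorithm is \emph{efficient} on a class of markets if it runs in time $\poly(n,T)$ and, for some constant $\beta>0$, has regret at most $\poly(n)\,T^{1-\beta}$ on that class. A market is \emph{calm} if all its price relatives lie in $[1-7c,1+7c]$.

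Our lower bounds use calm markets, and the range cannot be narrowed by more than a constant factor. Indeed, suppose $\max_ix_{t,i}\le\min_i x_{t,i}/\theta$ on every day. Taking $y_i=\min_jx_{t,j}/x_{t,i}$ in \eqref{eq:wealth} bounds the daily factor of $u$ by $(\sum_iu_i/x_{t,i})^{-1}\le\prod_ix_{t,i}^{u_i}$. Then no CRP beats the best single asset, and uniform buy-and-hold has regret at most $\log n$.

\subsection{Proof Techniques and Overview}

\paragraph{A Market without Waste:} Any sequence of shadow prices $y_t$ defines a frictionless market in which every strategy does at least as well as in the real one. We build the frictionless market first. It is a fair game, except for a small bet on a label $\ell_t$. We then add moves of mean zero which force the relevant CRPs to sell exactly where $y_{t,i}=\theta$ and buy exactly where $y_{t,i}=1$. These CRPs earn their full frictionless wealth.

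\paragraph{A CRP as a Predictor:} Measured in shadow prices, the stake of $u$ in the bet is proportional to $1/\ip u{y_t}$, which changes from day to day. We encode an example $s_t$ in $y_t$. If $u$ is spread over $k$ of its coordinates, the stake has a Fourier coefficient of size at least $(c/33)^k$ on their parity. An algorithm can keep up only if its own stakes correlate with the labels.

\paragraph{The Converse:} We show that the factor $1/\ip uy$ is the only source of hardness. An algorithm can choose its own shadow prices so that it loses almost nothing against the frictionless market. It remains to learn $1/\ip uy=\sum_j\ip u{\one-y}^j$, whose first $k$ terms are combinations of parities of size at most $k$.

\subsection{Roadmap}

Section~\ref{sec:prelim} collects the tools we need. Section~\ref{sec:main} gives the reduction, the main theorem and the lower bounds. Section~\ref{sec:alg} proves the converse and the matching upper bound.

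\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We use $b,u,v$ for portfolios, $y$ for shadow prices, $s$ for examples and $\ell$ for labels. The all-ones vector is $\one$. Logarithms are natural unless a base is shown. We often use that $\ip uy\in[\theta,1]$ for $u\in\Delta_n$ and $y\in Y$.

\subsection{Online Learning of Sparse Parities}

\begin{definition}[Parity Learner]
Let $d,k,T\ge1$. In round $t\le T$, a parity learner sees $s_t\in\{\pm1\}^d$, predicts $p_t\in[-1,1]$, and then sees $\ell_t\in\{\pm1\}$. Its regret is the maximum, over sequences fixed in advance, of
\[\max_{|S|\le k}\sum_{t=1}^T\ell_t\chi_S(s_t)-\E\sum_{t=1}^T\ell_tp_t .\]
It is \emph{efficient} if it runs in time $\poly(d,2^k,T)$ and has regret $\poly(d,2^k)\,T^{1-\beta}$ for some constant $\beta>0$.
\end{definition}

For $k=O(\log d)$, this is agnostic online learning in polynomial time.

\begin{lemma}\label{lem:test}
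Suppose a parity learner has regret at most $\rho T/2$. Then $O(\rho^{-2})$ runs of it on independent samples distinguish, with error probability at most $1/12$, a distribution with $\E[\ell\mid s]=0$ from one with $\E[\ell\chi_S(s)]\ge\rho$ for some $|S|\le k$.
\end{lemma}
\begin{proof}
The statistic $\frac1T\sum_t\ell_tp_t\in[-1,1]$ has mean $0$ in the first case and mean at least $\rho/2$ in the second. Average it over the runs, compare with $\rho/4$, and apply Chebyshev's inequality.
\end{proof}

\subsection{Tools from Online Learning}

\begin{theorem}[Online gradient ascent \cite{zink}]\label{thm:ogd}
On a closed convex set of Euclidean diameter at most $D$, given gain vectors $g_1,\dots,g_J$ of norm at most $G$, projected gradient ascent with step size $D/(G\sqrt J)$ produces points $v_j$ with $\sum_j\ip{v-v_j}{g_j}\le DG\sqrt J$ for every $v$ in the set. Each $g_j$ may depend on $v_1,\dots,v_j$.
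\end{theorem}

\begin{theorem}[{\cite[Theorem 1.1]{jog}}]\label{thm:jog}
There is a deterministic online algorithm, running in time $\poly(n,T)$, which on every sequence $r_1,\dots,r_T\in\reals^n_{>0}$ chooses $v_t\in\Delta_n$ such that
\[\max_{u\in\Delta_n}\sum_t\log\ip u{r_t}-\sum_t\log\ip{v_t}{r_t}\le R_0(n,T)=O(n\log(T+n)).\]
\end{theorem}

A \emph{$(\gamma,\Gamma)$-weak learner} follows the protocol of a parity learner, accepts labels in $[-1,1]$, and guarantees
\[\E\sum_t\ell_tp_t\ge\gamma\sum_t\ell_t\chi_S(s_t)-\Gamma\]
for every fixed sequence and every $|S|\le k$. The next theorem is a version of the boosting theorem of \cite{bchm}. We include their argument in Appendix~\ref{app:boost}.

\begin{theorem}\label{thm:boost}
For $\gamma\in(0,1]$, $T^2$ independent copies of a $(\gamma,\Gamma)$-weak learner can be combined, in $\poly(T)$ further time, into a parity learner with regret at most $(\Gamma+2)/\gamma$.
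\end{theorem}

\section{Reduction \& Main Result}\label{sec:main}

We turn a sequence of labelled examples into a market with $n=6(d+2)$ assets, grouped into \emph{bundles} of three. Add a constant coordinate $s_{t,0}=1$ to every example. Each bundle carries a bit on each day.
\begin{itemize}
\item For $j\in\{0,\dots,d\}$ and $\tau\in\{\pm1\}$, the \emph{literal bundle} $(j,\tau)$ carries the bit $\tau s_{t,j}$ on day $t$.
\item For $\tau\in\{\pm1\}$, the \emph{label bundle} $(\star,\tau)$ always carries the bit $-1$.
\end{itemize}
Let $\psi\in\{0,\pm1\}^n$ equal $\tau$ on the label bundle $(\star,\tau)$ and $0$ on all literal bundles.

On day $t$, define $\zeta_t\in\reals^n$ bundle by bundle: take a fresh, uniformly random permutation of $(1,1,-2)$ and multiply it by the bundle's bit. Fix $\delta\in(0,c/2]$. Starting from $y_0=\one$ and $\ell_0=0$, set
\begin{equation}\label{eq:market}
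y_{t,i}=\begin{cases}\theta&\text{if }\zeta_{t,i}>0,\\ 1&\text{if }\zeta_{t,i}<0,\end{cases}
\qquad\qquad
x_{t,i}=\frac{y_{t-1,i}+2c\,\zeta_{t,i}+\delta\,\ell_{t-1}\psi_i}{y_{t,i}} .
\end{equation}
The numerator lies in $[1-5.5c,1+4.5c]$ and the denominator in $[\theta,1]$, so the market is calm. It lasts $T+1$ days, with $s_{T+1}=\one$; the last day is needed only in the analysis. Since $x_t$ does not depend on $\ell_t$, Algorithm~\ref{alg:weak} can use $b_{t+1}$ to predict that label.

\begin{algorithm}[ht]
\caption{Weak Learner from a Portfolio Algorithm}
\label{alg:weak}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Portfolio algorithm $\A$ for $n=6(d+2)$ assets and $T+1$ days, parameter $\delta$.
\FOR{$t=1,\dots,T$}
\STATE Receive $s_t$. Draw $\zeta_t$, and compute $y_t$ and $x_t$ by \eqref{eq:market}.
\STATE Give $x_t$ to $\A$ and obtain its next portfolio $b_{t+1}$.
\STATE Predict $p_t=\theta\ip{b_{t+1}}{\psi}/\ip{b_{t+1}}{y_t}\in[-1,1]$, and receive $\ell_t\in[-1,1]$.
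\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main Theorem]\label{thm:main}
Let $d,k,T\ge1$. Suppose $\A$ has regret at most $R\ge0$ on all calm markets with $n=6(d+2)$ assets and $T+1$ days. Then there is a parity learner with regret at most
\[14\,(33/c)^k\sqrt{(R+1)\,T}.\]
It runs $T^2$ copies of $\A$ and uses $\poly(n,k,T)$ further time.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\sqrt{(R+1)/T}>c/2$, the bound exceeds $2T$ and holds for any learner. Otherwise, let $\delta$ be the largest integer power of $2$ that is at most $\sqrt{(R+1)/T}$. Then $\delta\le c/2$ and
\[\delta T+\frac{R+1}{\delta}\le\frac52\sqrt{(R+1)T}.\]
Fix a sequence of examples with labels in $[-1,1]$, and a set $S$ with $|S|\le k$. Lemma~\ref{lem:parity} gives a portfolio $u$ such that, for every outcome of the random permutations,
\begin{equation}\label{eq:crp}
\log W_{T+1}(u)\ge\frac\delta2\Big(\frac c{33}\Big)^k\Big|\sum_{t=1}^T\ell_t\chi_S(s_t)\Big|-\delta^2T .
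\end{equation}
Lemma~\ref{lem:learner} gives
\begin{equation}\label{eq:alg}
\E\log W_{T+1}(\A)\le1+\frac\delta\theta\,\E\sum_{t=1}^T\ell_tp_t .
\end{equation}
The market is independent of the coins of $\A$. We may therefore apply the regret bound to each outcome and average, which gives $\E\log W_{T+1}(\A)\ge\E\log W_{T+1}(u)-R$. Combining this with \eqref{eq:crp} and \eqref{eq:alg}, and multiplying by $\theta/\delta$,
\[\E\sum_{t=1}^T\ell_tp_t\ge\frac\theta2\Big(\frac c{33}\Big)^k\Big|\sum_{t=1}^T\ell_t\chi_S(s_t)\Big|-\delta T-\frac{R+1}\delta .\]
So Algorithm~\ref{alg:weak} is a $(\gamma,\Gamma)$-weak learner with $\gamma=\frac13(c/33)^k$ and $\Gamma=\frac52\sqrt{(R+1)T}$. Theorem~\ref{thm:boost} now gives regret $(\Gamma+2)/\gamma\le 14(33/c)^k\sqrt{(R+1)T}$.
\end{proof}

\subsection{The Wealth of a Rebalanced Portfolio}

The first lemma addresses Challenge 1. For every CRP that treats the three assets of each bundle alike, the minimum in \eqref{eq:wealth} is attained at $y_t$.

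\begin{lemma}[No Waste]\label{lem:nowaste}
If $u\in\Delta_n$ is constant on each bundle, then in the market \eqref{eq:market},
\[W_{T+1}(u)=\frac1{\ip u{y_{T+1}}}\prod_{t=1}^T\left(1+\delta\ell_t\frac{\ip u\psi}{\ip u{y_t}}\right).\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:nowaste}]
Fix a day $t$. The vector $\zeta_t$ sums to zero on each bundle, so $\ip u{\zeta_t}=0$ and
\begin{equation}\label{eq:alpha}
\alpha:=\frac{\ip{y_t}{u\odot x_t}}{\ip{y_t}u}=\frac{\ip u{y_{t-1}}+\delta\ell_{t-1}\ip u\psi}{\ip u{y_t}}\in\Big[\theta-\delta,\ \frac{1+\delta}\theta\Big].
\end{equation}
If $y_{t,i}=\theta$, then $\zeta_{t,i}\ge1$, and
\[\theta(x_{t,i}-\alpha)\ge(\theta+2c-\delta)-(1+\delta)=c-2\delta\ge0 .\]
If $y_{t,i}=1$, then $\zeta_{t,i}\le-1$, and
\[x_{t,i}-\alpha\le(1-2c+\delta)-(\theta-\delta)=2\delta-c\le0 .\]
Hence $y_t$ minimizes the linear function $y\mapsto\sum_iy_iu_i(x_{t,i}-\alpha)$ over $Y$. Its value at $y_t$ is $0$ by the definition of $\alpha$. Thus $\ip y{u\odot x_t}\ge\alpha\ip yu$ for all $y\in Y$, and the wealth of $u$ is multiplied by exactly $\alpha$ on day $t$. Multiply \eqref{eq:alpha} over $t=1,\dots,T+1$, and use $y_0=\one$ and $\ell_0=0$.
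\end{proof}

\subsection{Extracting a Parity}

The second lemma addresses Challenge 2.

\begin{lemma}\label{lem:parity}
For every sequence of labelled examples and every $|S|\le k$, some $u\in\Delta_n$ satisfies \eqref{eq:crp} for every outcome of the random permutations.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:parity}]
List the elements of $S$ as $j_1,\dots,j_k$, padding with the index $0$, so that $\chi_S(s_t)=\prod_ls_{t,j_l}$. Choose $\iota\in\{\pm1\}$ with $\iota\sum_t\ell_t\chi_S(s_t)\ge0$. For $\tau\in\{\pm1\}^k$, write $\pi(\tau)=\prod_l\tau_l$. Let $u^\tau$ put mass $1/2$ on the label bundle $(\star,\iota\pi(\tau))$ and mass $1/(2k)$ on each literal bundle $(j_l,\tau_l)$, counted with multiplicity. Within each bundle the mass is spread evenly. Then $\ip{u^\tau}\psi=\iota\pi(\tau)/2$.

A bundle with bit $+1$ has two assets of shadow price $\theta$, and a bundle with bit $-1$ has one. So for $t\ge1$, the average of $y_t$ over a bundle is $1-\frac c2-\frac c6\cdot(\text{its bit})$, whatever permutation was drawn. Therefore
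\[\frac1{\ip{u^\tau}{y_t}}=F(\tau_1s_{t,j_1},\dots,\tau_ks_{t,j_k}),\qquad\text{where}\quad F(\omega)=\Big(A-\frac c{12k}\sum_{l=1}^k\omega_l\Big)^{-1},\quad A=1-\frac{5c}{12}.\]
Apply Lemma~\ref{lem:nowaste} and the inequality $\log(1+z)\ge z-z^2$, valid for $|z|\le1/2$. Here $|z|\le\delta/(2\theta)\le\delta$, so
\[\log W_{T+1}(u^\tau)\ge\frac{\delta\iota}2\sum_{t=1}^T\ell_t\,\pi(\tau)F(\tau_1s_{t,j_1},\dots,\tau_ks_{t,j_k})-\delta^2T .\]
Average the right side over uniform $\tau$. In the $t$-th term, substitute $\omega_l=\tau_ls_{t,j_l}$. Then $\omega$ is uniform and $\pi(\tau)=\pi(\omega)\chi_S(s_t)$. The average is therefore
\[\frac\delta2\,\widehat F\,\Big|\sum_{t=1}^T\ell_t\chi_S(s_t)\Big|-\delta^2T,\qquad\text{where}\quad\widehat F=\E_\omega[\pi(\omega)F(\omega)] .\]
Some $\tau$ attains at least this average, and it remains to bound $\widehat F$. Expanding $F$ as a geometric series,
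\[\widehat F=\sum_{r\ge0}A^{-r-1}\Big(\frac c{12k}\Big)^r\,\E_\omega\Big[\pi(\omega)\Big(\sum_l\omega_l\Big)^r\Big].\]
The last expectation counts the words of length $r$ over $\{1,\dots,k\}$ in which every letter occurs an odd number of times. It is nonnegative, and equals $k!$ for $r=k$. Since $A\le1$ and $k!\ge(k/e)^k$, we get $\widehat F\ge(c/(12e))^k\ge(c/33)^k$.
\end{proof}

\subsection{Bounding the Wealth of the Algorithm}

\begin{lemma}\label{lem:learner}
For every fixed sequence of labelled examples and every algorithm $\A$, inequality \eqref{eq:alg} holds.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:learner}]
Bound the minimum in \eqref{eq:wealth} by its value at $y_t$, and shift the denominators by one day:
\begin{align*}
W_{T+1}(\A)&\le\frac{\ip{y_0}{b_1}}{\ip{y_{T+1}}{b_{T+2}}}\prod_{t=1}^{T+1}\frac{\ip{b_t}{y_t\odot x_t}}{\ip{b_t}{y_{t-1}}}\\
&\le\frac1\theta\prod_{t=1}^{T+1}\left(1+2c\frac{\ip{b_t}{\zeta_t}}{\ip{b_t}{y_{t-1}}}+\delta\ell_{t-1}\frac{\ip{b_t}\psi}{\ip{b_t}{y_{t-1}}}\right).
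\end{align*}
Take logarithms, and use $\log(1+z)\le z$ and $\log(1/\theta)\le1$. The vector $\zeta_t$ has mean zero and is independent of $(b_t,y_{t-1})$, so the terms containing it vanish in expectation. The last term is $0$ for $t=1$, and is $\delta\ell_{t-1}p_{t-1}/\theta$ for $t\ge2$.
\end{proof}

\subsection{Lower Bounds on the Running Time}\label{sec:cor}

\begin{corollary}\label{cor:crypto}
Fix $c\in(0,1/10]$. Under Assumption~\ref{as:crypto}, no portfolio algorithm is efficient, even on calm markets.
\end{corollary}

\begin{proof}
For fixed $c$ we have $(33/c)^k=\poly(2^k)$. By Theorem~\ref{thm:main}, an efficient portfolio algorithm would give an efficient parity learner. We use this learner to solve noisy linear equations, by the folklore device of enumerating the secret block by block.

Let $k=\lceil\sqrt{m\log_2Q}\,\rceil$, and split the $m$ coordinates into $k$ blocks of size at most $\lceil m/k\rceil$. Convert a sample $(\mathsf a,\mathsf b)$ into a labelled example as follows. For each block $B$ and each $\mathsf v\in\mathbb Z_Q^B$, the example has two random signs, with means $\cos(2\pi\ip{\mathsf a_B}{\mathsf v}/Q)$ and $\sin(2\pi\ip{\mathsf a_B}{\mathsf v}/Q)$. Its dimension is $d\le2kQ^{\lceil m/k\rceil}=2^{O(k)}$. The label is a random sign whose mean is one of $\pm\cos(2\pi \mathsf b/Q)$ and $\pm\sin(2\pi \mathsf b/Q)$. All signs are independent given the sample. We run a separate test for each of the four choices of label.

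If $\mathsf b$ is uniform and independent of $\mathsf a$, then $\E[\ell\mid s]=0$ for all four choices. Otherwise,
\[\E\cos\Big(\frac{2\pi \mathsf b}Q-\sum_B\frac{2\pi\ip{\mathsf a_B}{\mathsf w_B}}Q\Big)\ge\frac12 .\]
The cosine expands into $2^k$ signed products, each containing the sine or the cosine of each of the $k+1$ angles. One of these has expectation at least $\rho=2^{-k-1}$. So, for one choice of label, $\E[\ell\chi_S(s)]\ge\rho$ for some $S$ of size $k$.

An efficient learner has regret at most $\rho T/2$ for some $T=2^{O(k)}$. By Lemma~\ref{lem:test}, the four tests decide the problem with probability at least $2/3$ in time $2^{O(k)}$. This applies to both LPN and LWE, and contradicts Assumption~\ref{as:crypto}.
\end{proof}

\begin{corollary}\label{cor:tight}
Under Assumption~\ref{as:sparse}, the following holds for all large $n$ divisible by $6$, all $c\in(0,1/10]$, all $\eps\in[1/n,1]$ and all $T\ge n$. Any algorithm with regret at most $\eps T$ on calm markets with $n$ assets and $T+1$ days takes time at least
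\[n^{\Omega\left(\log(1/\eps)/\log(1/c)\right)}\big/\poly(T).\]
\end{corollary}

\begin{proof}
Let $d=n/6-2$ and $k=\big\lfloor\frac{\log(1/\eps)}{10\log(1/c)}\big\rfloor\le\log_2d$. If $k=0$, the claim is trivial. Otherwise $\sqrt\eps\le c^{5k}$ and $\eps T+1\le2\eps T$. Theorem~\ref{thm:main} gives a parity learner with regret at most
\[20\,(33/c)^k\sqrt\eps\,T\le20\,(33c^4)^k\,T\le T/4 .\]
By Lemma~\ref{lem:test} with $\rho=1/2$, the task of Assumption~\ref{as:sparse} is solved by $O(T^2)$ runs of the portfolio algorithm and $\poly(T)$ further time. This total must be at least $d^{\kappa k}\ge n^{\kappa k/2}$.
\end{proof}

An algorithm with regret $\poly(n)\,T^{1-\beta}$ reaches $\eps=1/n$ at some $T=\poly(n)$. It therefore takes time $n^{\Omega(\log n/\log(1/c))-O(1)}$, which is superpolynomial whenever $c=n^{-o(1)}$.

\section{Algorithms \& Converse}\label{sec:alg}

We now show that parities account for all of the difficulty, and that the exponent in Corollary~\ref{cor:tight} has the right order.

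\begin{theorem}[Equivalence]\label{thm:equiv}
For every fixed $c\in(0,1/10]$, the following are equivalent.
\begin{enumerate}
\item Some portfolio algorithm is efficient on all markets.
\item Some portfolio algorithm is efficient on calm markets.
\item There is an efficient parity learner.
\end{enumerate}
\end{theorem}

\begin{theorem}[Matching Upper Bound]\label{thm:upper}
For every integer $k\ge0$ there is a deterministic algorithm that runs in time $n^k\,\poly(n,k,T)$ and, on every market, satisfies
\[\texttt{\emph{Regret}}\le6R_0(n,T)+6k\log n+2c^{2k+2}T+2 .\]
\end{theorem}

Taking $k=\big\lfloor\frac{\log(1/\eps)}{2\log(1/c)}\big\rfloor$ with $\eps\in[1/T,1]$ gives regret $O(n\log(T+n))+2\eps T$. At $\eps=1/T$ the regret is logarithmic and the time is $T^{\log n/(2\log(1/c))}\poly(n,T)$, which is polynomial when $c\le n^{-\Omega(1)}$. The proofs of both theorems use the two lemmas that follow.

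\subsection{Reduction to a Frictionless Game}

A \emph{demand rule} maps each $y\in Y$ to holdings $q(y)\in\reals^n_{\ge0}$ with $\ip y{q(y)}=1$. Algorithm~\ref{alg:shadow} looks for a distribution of shadow prices under which the average demand is nearly affordable. A rule may be randomized. In that case each point of $\mu_t$ is stored with the answer it received, and $q_{t+1}(y)$ denotes that answer.

\begin{algorithm}[ht]
\caption{Trading at Shadow Prices}
\label{alg:shadow}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Demand rules $q_1,\dots,q_{T+1}$, supplied online.
\STATE Let $\mu_0$ be the point mass at $\one$, and set $b_1=h_1=q_1(\one)$.
\FOR{$t=1,\dots,T$}
\STATE Hold $b_t$, observe $x_t$, and set $z_t=b_t\odot x_t$.
\STATE Run online gradient ascent on $Y$ for $J=nT^2$ steps. At the iterate $y^j$, use the gain vector $\big(\ip{y^j}{z_t}\,q_{t+1}(y^j)-z_t\big)/\|z_t\|_1$.
\STATE Let $\mu_t$ be uniform on $y^1,\dots,y^J$, and set $h_{t+1}=\E_{y\sim\mu_t}[\ip y{z_t}\,q_{t+1}(y)]$.
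\STATE Rebalance to $b_{t+1}=h_{t+1}/\|h_{t+1}\|_1$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Write $\E_t$ for the finite average over independent $y\sim\mu_{t-1}$ and $y'\sim\mu_t$. Define
\[g_t=\frac{y'\odot x_t}{\ip{y'\odot x_t}{q_t(y)}},\qquad e_t=g_t-y,\qquad L_t(u)=\E_t\log\frac{\ip u{g_t}}{\ip uy}.\]
Here $g_t$ and $e_t$ are functions of $(y,y')$, and
\begin{equation}\label{eq:orth}
\ip{q_t(y)}{e_t}=0 .
\end{equation}

\begin{lemma}\label{lem:shadow}
In every run of Algorithm~\ref{alg:shadow}, and for every $u\in\Delta_n$,
\[\log W_T(u)-\log W_T(\A)\le\sum_{t=1}^TL_t(u)+2 .\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:shadow}]
Each gain vector in line 5 is orthogonal to its iterate $y^j$ and has norm at most $1+1/\theta\le3$. The diameter of $Y$ is at most $\sqrt n/10$. By Theorem~\ref{thm:ogd}, for all $y\in Y$,
\[\ip y{h_{t+1}-z_t}\le0.3\sqrt{n/J}\,\|z_t\|_1\le\ip y{z_t}/T .\]
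So the factor in \eqref{eq:wealth} is at least $\|h_{t+1}\|_1/(1+1/T)$, and
\begin{equation}\label{eq:afford}
\log W_T(\A)\ge\sum_{t=1}^T\log\|h_{t+1}\|_1-1 .
\end{equation}
Set $z_0=b_1$, so that the formula in line 6 also holds for $t=0$. Let $V_t=\E_{y\sim\mu_t}\log\ip y{z_t}$, so that $V_0=0$. For every $y'$,
\[\|h_t\|_1\ip{y'}{z_t}=\ip{y'\odot x_t}{h_t}=\E_{y\sim\mu_{t-1}}\big[\ip y{z_{t-1}}\ip{y'\odot x_t}{q_t(y)}\big].\]
Take logarithms, apply Jensen's inequality, and average over $y'\sim\mu_t$. This gives
\[\log\|h_t\|_1+V_t\ge V_{t-1}+\E_t\log\ip{y'\odot x_t}{q_t(y)} .\]
We have $\|h_1\|_1=1$. Also $\log\|h_{T+1}\|_1\ge V_T$, by $\|q_{T+1}(y)\|_1\ge1$ and Jensen's inequality. Summing over $t$ and using \eqref{eq:afford},
\begin{equation}\label{eq:lower}
\log W_T(\A)\ge\sum_{t=1}^T\E_t\log\ip{y'\odot x_t}{q_t(y)}-1 .
\end{equation}
For the CRP, bound the logarithm of the minimum in \eqref{eq:wealth} by an average over $\mu_t$, and shift the denominators by one day:
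\[\log W_T(u)\le\sum_{t=1}^T\E_t\log\frac{\ip{y'\odot x_t}u}{\ip{y'}u}\le\sum_{t=1}^T\E_t\log\frac{\ip{y'\odot x_t}u}{\ip yu}+\log\frac1\theta .\]
Subtracting \eqref{eq:lower} proves the lemma.
\end{proof}

The average $\E_t$ becomes available only after $q_{t+1}$ has been used. Both algorithms below therefore keep two separate \emph{banks} of learners, one for odd days and one for even days. The bank of day $t$ supplies $q_t$, is updated once $\mu_t$ is known, and next supplies $q_{t+2}$. The last rule $q_{T+1}$ is arbitrary.

\subsection{Approximating the Reciprocal}

For a word $\sigma\in\{1,\dots,n\}^k$ and a portfolio $u$, define
\[\phi_\sigma(y)=\sum_{j=0}^k\prod_{l=1}^j(1-y_{\sigma_l})\in\Big[1,\frac{10}9\Big],\qquad\phi_u(y)=\E_{\sigma\sim u^{\otimes k}}\,\phi_\sigma(y).\]
A \emph{rounding} of $y$ is a random $s\in\{\pm1\}^{n\times k}$ with independent entries and $\Pr[s_{i,l}=1]=(1-y_i)/c$. Let $M=c+\dots+c^k\le1/9$.

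\begin{lemma}\label{lem:series}
For every $u\in\Delta_n$:
\begin{enumerate}
\item For all $y\in Y$, $\ip uy\,\phi_u(y)=1-\xi$, where $\xi=(1-\ip uy)^{k+1}\in[0,c^{k+1}]$.
\item If $k\ge1$, there is a convex combination $f_u$ of parities of size at most $k$ such that $\phi_u(y)=1+M\,\E f_u(s)$ for all $y\in Y$, where $s$ is a rounding of $y$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:series}]
The letters of $\sigma$ are independent, so $\phi_u(y)=\sum_{j=0}^k(1-\ip uy)^j$. This gives the first claim. For the second, note that $\prod_{l\le j}(1-y_{\sigma_l})=c^j\,\E\prod_{l\le j}\frac{1+s_{\sigma_l,l}}2$. The last product is an average of $2^j$ parities of size at most $j$. Sum over $1\le j\le k$ and average over $\sigma$.
\end{proof}

\subsection{From Parity Learners to Portfolios}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
Statement 1 implies statement 2 trivially, and statement 2 implies statement 3 by Theorem~\ref{thm:main}. Assume statement 3. Let $\Lrn$ be an efficient parity learner, used in dimension $d=nk$, with regret at most $R_\Lrn=(d2^k)^aT^{1-\beta}$ on every horizon up to $T$. We may assume $a\ge1$, $\beta\le1/2$ and $T\ge2$. The parameters $k\ge1$ and $\eta\in(0,1/2]$ are chosen at the end. Let $G=2n/\eta$.

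\emph{The demand rule.} Each bank keeps an iterate $v_t$ of online gradient ascent on $\Delta'=\{v\in\Delta_n:v_i\ge\eta/n\text{ for all }i\}$. For each asset $i$, it also keeps a list of labelled examples. Let $\bar p_{t,i}(s)$ be the expected prediction of $\Lrn$ on $s$ after it has been run on the $i$-th list. Let $P_{t,i}(y)$ be the expectation of $\bar p_{t,i}(s)$ over roundings $s$ of $y$.

On a query $y$, estimate $P_{t,i}(y)$ by the mean $\hat P_{t,i}(y)$ of $T$ independent simulations, each with a fresh rounding and fresh coins for $\Lrn$. Set
\[\hat\phi_{t,i}(y)=1+M\hat P_{t,i}(y)\in\Big[\frac89,\frac{10}9\Big],\qquad q_t(y)=\frac{v_t\odot\hat\phi_t(y)}{\ip y{v_t\odot\hat\phi_t(y)}} .\]
Then $q_{t,i}(y)\ge0.8\eta/n$, and so $0\le g_{t,i}\le1/q_{t,i}(y)\le1.25n/\eta$. Both $|e_{t,i}|$ and $|\hat\phi_{t,i}e_{t,i}|$ are therefore at most $G$.

\emph{The update.} Give gradient ascent the gain vector $\E_t[\hat\phi_t(y)\odot e_t]$. Draw one pair $(y,y')\sim\mu_{t-1}\times\mu_t$. Given this pair, independently draw a fresh rounding $s_t$ of $y$ and signs $\ell_{t,i}$ with means $e_{t,i}/G$. Append $(s_t,\ell_{t,i})$ to the $i$-th list.

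\emph{The regret.} Fix $u'\in\Delta'$. By \eqref{eq:orth}, each gain vector is orthogonal to $v_t$. Theorem~\ref{thm:ogd}, applied to the two banks with diameter $\sqrt2$ and gradient bound $G\sqrt n$, gives
\begin{equation}\label{eq:top}
\sum_t\sum_iu'_i\,\E_t[\hat\phi_{t,i}(y)\,e_{t,i}]\le2G\sqrt{nT}.
\end{equation}
The regret of $\Lrn$ depends only on its expected predictions, and it is bounded on every list. Hence $\sum_t\ell_{t,i}\big(f_{u'}(s_t)-\bar p_{t,i}(s_t)\big)\le2R_\Lrn$ in every run. Taking the conditional expectation of each term over the draws of its update,
\[\E\sum_t\E_t\Big[e_{t,i}\big(\E_sf_{u'}(s)-P_{t,i}(y)\big)\Big]\le2GR_\Lrn ,\]
where $s$ is a rounding of $y$. At each query, the conditional expectation of $|\hat P_{t,i}-P_{t,i}|$ is at most $T^{-1/2}$. Since $\mu_{t-1}$ is uniform over the queries to $q_t$, replacing $P_{t,i}$ by $\hat P_{t,i}$ costs at most $G\sqrt T$. Multiplying by $M$ and using Lemma~\ref{lem:series},
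\begin{equation}\label{eq:bottom}
\E\sum_t\E_t\big[e_{t,i}(\phi_{u'}(y)-\hat\phi_{t,i}(y))\big]\le G(R_\Lrn+\sqrt T).
\end{equation}
By $\log(1+z)\le z$ and the first part of Lemma~\ref{lem:series},
\[L_t(u')\le\E_t\frac{\ip{u'}{e_t}}{\ip{u'}y}\le\E_t\big[\phi_{u'}(y)\ip{u'}{e_t}\big]+Gc^k .\]
Now let $u\in\Delta_n$ be arbitrary and set $u'=(1-\eta)u+\eta\one/n$. Then $\ip u{g_t}\le\ip{u'}{g_t}/(1-\eta)$ and $\ip{u'}y\le(1+\eta)\ip uy$, so $L_t(u)\le L_t(u')+3\eta$. Combining these bounds with \eqref{eq:top}, \eqref{eq:bottom} and Lemma~\ref{lem:shadow},
\[\texttt{Regret}\le3\eta T+\frac{2n}\eta\big(R_\Lrn+3\sqrt{nT}+c^kT\big)+2 .\]
Choose $k=\lceil\frac\beta{2a}\log_2T\rceil$. Then $R_\Lrn\le(2nk)^aT^{1-\beta/2}$ and $c^kT\le T^{1-\beta/(2a)}$. With $\eta=\frac12T^{-\beta/(4a)}$, the regret is at most $\poly(n)\,T^{1-\beta/(5a)}$. The running time is polynomial because $2^k\le2T$.
\end{proof}

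\subsection{Logarithmic Regret by Enumeration}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Each bank runs one copy of the algorithm of Theorem~\ref{thm:jog} for each of the $n^k$ words $\sigma$. Let $v_{t,\sigma}$ be the portfolio of this copy and $w_{t,\sigma}$ its frictionless wealth, initially $1$. Use the demand rule
\[q_t(y)=\frac{D_t(y)}{\ip y{D_t(y)}},\qquad D_t(y)=\sum_\sigma w_{t,\sigma}\,\phi_\sigma(y)\,v_{t,\sigma}.\]
Give copy $\sigma$ the return vector
\[r_{t,\sigma}=\one+\tfrac13\,\E_t[\phi_\sigma(y)\,e_t],\]
whose entries are at least $1-10/27>0$. Its wealth becomes $w_{t+2,\sigma}=w_{t,\sigma}\ip{v_{t,\sigma}}{r_{t,\sigma}}$. The running time is $n^k\,\poly(n,k,T)$.

The total wealth of a bank changes by $\frac13\E_t\ip{D_t(y)}{e_t}$, which is zero by \eqref{eq:orth}. So no copy ever has wealth above $n^k$. Applying Theorem~\ref{thm:jog} in both banks, we get for all $u$ and $\sigma$ that
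\begin{equation}\label{eq:copies}
\sum_{t=1}^T\log\ip u{r_{t,\sigma}}\le2R_0(n,T)+2k\log n .
\end{equation}

Fix $u$, $t$ and $(y,y')$, and let $\xi$ be as in Lemma~\ref{lem:series}. Set
\[\Lambda=\log\frac{\ip u{g_t}}{\ip uy},\qquad\lambda_\sigma=\frac{\phi_\sigma(y)\ip uy}3\in\Big(0,\frac{10}{27}\Big],\qquad\nu_\sigma=\frac{\lambda_\sigma}{1-\xi}\in(0,1).\]
Then $\ip u{r_{t,\sigma}}=\E_t[1-\lambda_\sigma+\lambda_\sigma e^\Lambda]$. By Lemma~\ref{lem:series}, the mean of $\nu_\sigma$ over $\sigma\sim u^{\otimes k}$ is exactly $1/3$.

For any $\lambda,\nu\in(0,1)$, Jensen's inequality with weights $(1-\nu,\nu)$, followed by $\log z\le z-1$, gives
\[\log(1-\lambda+\lambda e^\Lambda)\ge\nu\Lambda-\nu\log\frac\nu\lambda-(1-\nu)\log\frac{1-\nu}{1-\lambda}\ge\nu\Lambda-\frac{(\nu-\lambda)^2}{\lambda(1-\lambda)} .\]
At $(\lambda_\sigma,\nu_\sigma)$, the last fraction equals $\frac{\nu_\sigma\xi^2}{(1-\xi)(1-\lambda_\sigma)}\le2\nu_\sigma c^{2k+2}$. One more application of Jensen's inequality gives
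\[\E_{\sigma\sim u^{\otimes k}}\log\ip u{r_{t,\sigma}}\ge\E_t\,\E_{\sigma\sim u^{\otimes k}}\big[\nu_\sigma(\Lambda-2c^{2k+2})\big]=\tfrac13\big(L_t(u)-2c^{2k+2}\big).\]
Sum over $t$, and apply \eqref{eq:copies} and Lemma~\ref{lem:shadow}.
\end{proof}

\section{Conclusion}

A fixed commission, however small, makes universal portfolio selection equivalent to the agnostic online learning of sparse parities. Under standard assumptions, the guarantee of Blum and Kalai therefore cannot be attained in polynomial time, although quasi-polynomial time suffices. Our upper and lower bounds differ by a constant factor in the exponent. The hard markets also have dependence between consecutive days, and we do not know whether independent, identically distributed returns admit an efficient algorithm.

\appendix
\section{Proof of Theorem~\ref{thm:boost}}\label{app:boost}

\begin{proof}
Let $N=T^2$. In round $t$, give $s_t$ to all copies and collect their predictions $p_t^1,\dots,p_t^N$. Let $\tilde p_t=\frac1{\gamma N}\sum_ip_t^i$, and predict its projection $p_t$ onto $[-1,1]$. After seeing $\ell_t\in\{\pm1\}$, run a fresh instance of online gradient ascent on $[0,1]$ for $N$ steps, with gains $1-\ell_tp_t^i/\gamma$ for $i=1,\dots,N$. Let $\omega_t^i$ be its $i$-th iterate, and give copy $i$ the label $\omega_t^i\ell_t$.

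The gains have magnitude at most $2/\gamma$. By Theorem~\ref{thm:ogd},
\begin{equation}\label{eq:b1}
\frac1N\sum_i\omega_t^i\Big(1-\frac{\ell_tp_t^i}\gamma\Big)\ge\max\{0,1-\ell_t\tilde p_t\}-\frac2{\gamma T}\ge1-\ell_tp_t-\frac2{\gamma T}.
\end{equation}
The labels given to copy $i$ depend only on the input sequence and on copies $1,\dots,i-1$. Conditionally on the coins of those copies, they form a fixed sequence, and the weak guarantee applies. For every $|S|\le k$,
\begin{equation}\label{eq:b2}
\E\sum_t\omega_t^i\Big(1-\frac{\ell_tp_t^i}\gamma\Big)\le\E\sum_t\omega_t^i\big(1-\ell_t\chi_S(s_t)\big)+\frac\Gamma\gamma\le\sum_t\big(1-\ell_t\chi_S(s_t)\big)+\frac\Gamma\gamma .
\end{equation}
Sum \eqref{eq:b1} over $t$, take expectations, and compare with the average of \eqref{eq:b2} over $i$. This gives $\sum_t\ell_t\chi_S(s_t)-\E\sum_t\ell_tp_t\le(\Gamma+2)/\gamma$.
\end{proof}

\end{document}
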